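# Minimax optimality of sample averages for the values of convex distributionally robust optimization problems with sublinear expectation

Claude

*Autonomous unpublished manuscript*

**Abstract** Cui and Chen (2026) approximate a distributionally robust optimization (DRO) problem by using the largest of $m$ group averages of samples that are i.i.d. under sublinear expectation. We study how much more accurately any other function of the samples can estimate the optimal value. The decision set and the support are compact, and the loss is continuous. The error of an estimator is its bias plus its root mean square overshoot, each in the worst case over ambiguity sets. We prove that, for every convex problem, the choice $m=1$ attains the minimax error up to an absolute constant. The ratio tends to 1 whenever the sample average bias dominates the Hellinger modulus of the optimal value. For possibly nonconvex losses of bounded oscillation and independent data from $m$ regimes, we show that an estimator can exceed the grouped estimator in expectation only by its own overshoot plus a dimension-free remainder. Finally, we construct convex problems of growing dimension whose minimax error with $N$ samples is $O(N^{-1/2})$ under classical sampling and tends to $1/e$ under sublinear expectation. No convex problem has a ratio of larger order.

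**Keywords** sublinear expectation, distributionally robust optimization, minimax lower bound, sample average approximation

**MSC(2020)** 90C15, 62C20, 60E15

## 1 Introduction

This paper concerns the estimation of the optimal value

$$v(\mathcal P):=\min_{u\in U}\max_{P\in\mathcal P}E_P(\ell(u;\xi)) \tag{1.1}$$

of a distributionally robust optimization (DRO) problem. Here $u\in U\subset\mathbb R^s$ is the decision, $\xi$ takes values in $\Xi\subset\mathbb R^t$, and $\mathcal P$ is a set of probability distributions on $\Xi$. The following assumption is in force throughout.

**Assumption 1.1.** *(a) $U$ and $\Xi$ are nonempty and compact, and $\ell$ is continuous on $U\times\Xi$.*

*(b) Every ambiguity set $\mathcal P$ is nonempty, convex and weakly compact.*

Passing to the closed convex hull of $\mathcal P$ does not change (1.1). We call the problem *convex* if $U$ is convex and $\ell(\cdot;\xi)$ is convex for every $\xi$. We say that $\ell$ has *unit oscillation* if $|\ell(u;\xi)-\ell(u;\xi')|\le1$ for all $u,\xi,\xi'$. These two properties are assumed only where stated.

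Let $\xi^1,\dots,\xi^N$, with $N=mn$, be i.i.d. in the sense of Peng [15] under the sublinear expectation $\hat E_{\mathcal P}$ generated by $\mathcal P$. Building on the max-mean estimator of Jin and Peng [12], Cui and Chen [3] replace (1.1) by the discrete problem

$$T_{m,n}:=\min_{u\in U}\max_{1\le k\le m}\frac1n\sum_{i=1}^n\ell(u;\xi^{i+(k-1)n}). \tag{1.2}$$

For $m=1$ this is the sample average approximation (SAA). For each fixed $u$, they show that the objective of (1.2) is asymptotically unbiased, and they bound the mean square of its excess over the objective of (1.1) [3, Propositions 4.1 and 4.2].

We apply these two criteria to the optimal value. An *estimator* is a bounded Borel function $T:\Xi^N\to\mathbb R$. Like (1.2), it may depend on $U$, $\Xi$ and $\ell$, but not on $\mathcal P$. Its *bias* and *overshoot* are

$$\beta(T):=\sup_{\mathcal P}\big|\hat E_{\mathcal P}(T)-v(\mathcal P)\big|,\qquad \sigma(T):=\sup_{\mathcal P}\Big(\hat E_{\mathcal P}\big((T-v(\mathcal P))_+^2\big)\Big)^{1/2}, \tag{1.3}$$

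and the *minimax error* of the given problem is

$$R_N:=\inf_T\,\big(\beta(T)+\sigma(T)\big).$$

The one-sided form of $\sigma$ is necessary. The data may all come from a single $P\in\mathcal P$, and no estimator can then be close to both $v(\{P\})$ and $v(\mathcal P)$ when these differ.

Minimizing over $u$ creates an error that is absent for fixed $u$. The minimizer fits the sample, so the SAA value is too low on average [14]. Let $H(P):=\min_{u\in U}E_P(\ell(u;\xi))$, and denote the worst-case bias and mean absolute error of SAA under classical i.i.d. sampling by

$$b_N:=\sup_P\big(H(P)-E_{P^N}(T_{1,N})\big),\qquad a_N:=\sup_PE_{P^N}\big|T_{1,N}-H(P)\big|.$$

Under classical sampling this bias can often be corrected. For several important losses, the best estimator with $N$ samples is as accurate as SAA with $N\ln N$ samples [10, 11, 20]. Limitations of SAA for estimating solutions are studied in [9, 21]. It is therefore natural to expect that (1.2) can also be improved by a bias correction. We show that, for convex problems under sublinear expectation, no correction improves the order of the error.

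The closest optimality result under sublinear expectation is due to Jin and Peng [12]: the sample maximum is the largest unbiased estimator of the upper mean of a maximal distribution. Convergence rates for general distributions are given in [5, 19]. None of these results involves a decision variable. For independent but nonidentical samples, Garg et al. [6, Claim 1.2] observed that testing whether the average distribution is uniform requires a linear number of samples. Their argument uses point masses. It does not carry over to (1.1), where point masses produce the largest loss in the sample rather than the average loss.

Our lower bounds rest on the observation that sampling without replacement is admissible under Peng's independence. We run the estimator on part of a slightly larger sample, and we hide a decision fitted to that larger sample in the ambiguity set. Subsampling from an empirical distribution was used by Shalev-Shwartz et al. [17] to deduce convergence of the SAA value from learnability. Their subsample is classically i.i.d., so avoiding repetitions costs a square in the sample size. Here a factor close to 1 suffices.

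We obtain three results.

(i) For every convex problem and every $N$, the quantities $R_N$, $a_N$ and $\beta(T_{1,N})+\sigma(T_{1,N})$ agree up to absolute constants. Moreover, for every $\epsilon\in(0,1)$,

$$(1-\epsilon)b_N-\frac{100\sqrt{\ln(4/\epsilon)}}{\epsilon}\,\omega_N\ \le\ R_N\ \le\ b_N+\frac32\,\omega_N.$$

Here $\omega_N$ is the Hellinger modulus of $H$, which is at most $N^{-1/2}$ under unit oscillation. Thus $R_N=(1+o(1))b_N$ whenever $\omega_N=o(b_N)$ (Theorem 4.5).

(ii) Let $\ell$ have unit oscillation, without any convexity, and let the samples be classically independent with a common distribution within each group. Then the mean of any estimator $T$ exceeds that of $T_{m,n}$ by at most $(1+1/N)\sigma(T)+6(\ln(2N)/n)^{1/3}$ (Theorem 3.4).

(iii) For convex problems, passing from classical sampling to sampling under sublinear expectation multiplies the minimax error by at most $96\sqrt N$. This order is attained in dimension $N^2$ (Theorem 5.1).

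Section 2 collects the tools. Sections 3, 4 and 5 prove (ii), (i) and (iii), respectively, and Section 6 concludes.

**Notations:** We write $\ell_u=\ell(u;\cdot)$ and $(z)_+=\max(z,0)$. The empirical distribution of a finite sequence $x$ in $\Xi$ is $L(x)$, so that $T_{1,N}(x)=H(L(x))$. The relative entropy is $\mathrm{KL}(P'\|P)$. The symbols $\mathbb P$ and $\mathbb E$ refer to classical probability spaces specified in the text.

## 2 Preliminaries

### 2.1 Samples under sublinear expectation

Let $\mathcal Q(\mathcal P)$ be the set of distributions on $\Xi^N$ of the form

$$Q(dy_1,\dots,dy_N)=\kappa_1(dy_1)\,\kappa_2(y_1;dy_2)\cdots\kappa_N(y_1,\dots,y_{N-1};dy_N),$$

where the $\kappa_i$ are Borel kernels with values in $\mathcal P$. For bounded Borel $\varphi$, set

$$\hat E_{\mathcal P}(\varphi):=\sup_{Q\in\mathcal Q(\mathcal P)}E_Q(\varphi).$$

This is the canonical model of Peng's i.i.d. samples. Indeed, for continuous $\varphi$, backward induction shows that $\hat E_{\mathcal P}(\varphi)$ is obtained by applying $\max_{P\in\mathcal P}E_P$ to the variables $\xi^N,\dots,\xi^1$ in turn, which is the defining recursion in [15]. For a singleton, $\hat E_{\{P\}}=E_{P^N}$.

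Let $\beta^0(T)$ and $\sigma^0(T)$ be defined by (1.3) with the suprema restricted to singletons. The classical minimax error is

$$R_N^0:=\inf_T\big(\beta^0(T)+\sigma^0(T)\big)\le R_N.$$

Since $|z|=2(z)_+-z$, every estimator satisfies

$$\sup_PE_{P^N}|T-H(P)|\le\beta^0(T)+2\sigma^0(T). \tag{2.1}$$

### 2.2 Three known results

**Proposition 2.1.** ([18]) *Let $X$ and $Y$ be nonempty convex subsets of topological vector spaces, one of them compact. If $F(x,y)$ is continuous and convex in $x$, and continuous and concave in $y$, then $\inf_x\sup_yF=\sup_y\inf_xF$.*

The function $H$ is concave and weakly continuous. For a convex problem, Proposition 2.1 gives

$$v(\mathcal P)=\max_{P\in\mathcal P}H(P). \tag{2.2}$$

**Proposition 2.2.** ([1]) *For a distribution $P$, a bounded Borel function $g$ and $r>0$,*

$$\sup\{E_{P'}(g):\mathrm{KL}(P'\|P)\le r^2\}=\inf_{\tau>0}\big(\tau r^2+\tau\ln E_P(e^{g/\tau})\big).$$

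**Proposition 2.3.** ([8]) *If $g$ takes values in an interval of length 1, then $E_P(e^{\lambda(g-E_P(g))})\le e^{\lambda^2/8}$ for all $\lambda$. In particular, if $h>0$ and $c\ge E_P(g)+h$, then $E_P(e^{4h(g-c)})\le e^{-2h^2}$.*

### 2.3 The Hellinger modulus

Let $d(P,P'):=\arccos\int\sqrt{dP\,dP'}\in[0,\pi/2]$ be the angular form of the Hellinger distance. Following Donoho and Liu [4], define

$$\omega(r):=\sup\{|H(P)-H(P')|:d(P,P')\le r\},\qquad \omega_N:=\omega(N^{-1/2}).$$

The following facts are standard. We include the proofs to fix the constants.

**Lemma 2.4.** *(i) For $r>0$ and integers $j\ge1$, $\omega(jr)\le j\omega(r)$. Consequently,*

$$\omega_K\le2\sqrt{N/K}\,\omega_N\quad(1\le K\le N),\qquad b_N\le\max H-\min H\le3\sqrt N\,\omega_N.$$

*(ii) $d(P,P')^2\le\mathrm{KL}(P'\|P)$.*

*(iii) $\omega_N\le16a_N$ and $\omega_N\le32R_N^0$.*

*(iv) If $\ell$ has unit oscillation, then $\omega_N\le N^{-1/2}$.*

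*Proof.* (i) The square roots of the densities of $P$ and $P'$ are unit vectors in $L^2(P+P')$ at angle $d(P,P')$. The great-circle arc between them consists of nonnegative unit vectors, which are again square roots of densities. Cutting it into $j$ equal arcs proves the first claim. For the other two, take $j=\lceil\sqrt{N/K}\rceil$ and $j=\lceil\pi\sqrt N/2\rceil$.

(ii) Jensen's inequality gives $\mathrm{KL}(P'\|P)\ge-2\ln\cos d(P,P')\ge d(P,P')^2$.

(iii) This is Le Cam's two-point argument. Let $d(P,P')\le N^{-1/2}$, and let $f,f'$ be densities of $P^N,(P')^N$. Then $\int\sqrt{ff'}\ge(1-\frac1{2N})^N\ge\frac12$. The Cauchy–Schwarz inequality gives $\int\min(f,f')\ge\frac18$. Hence every estimator satisfies

$$E_{P^N}|T-H(P)|+E_{(P')^N}|T-H(P')|\ge\tfrac18|H(P)-H(P')|.$$

Take $T=T_{1,N}$ for the first claim, and use (2.1) for the second.

(iv) Under unit oscillation, $|H(P)-H(P')|$ is at most the total variation distance, which is at most $\sin d(P,P')$. □

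## 3 Optimality of the discrete problem (1.2) for general losses

### 3.1 Sampling without replacement

Let $N=mn$ and let $K\ge1$ be an integer. Fix $m$ urns $x^1,\dots,x^m\in\Xi^{n+K}$, in which repeated entries are allowed. Shuffle the urns uniformly and independently. Let $\zeta\in\Xi^N$ list the first $n$ draws from $x^1$, then the first $n$ draws from $x^2$, and so on. In this subsection, $\mathbb P$ and $\mathbb E$ refer only to the shuffles.

Let $\mu_{k,i}$ be the empirical distribution of the entries left in urn $k$ after $i$ draws. For $u\in U$ and $c\in\mathbb R$, define the event

$$G(u,c):=\{E_{\mu_{k,i}}(\ell_u)\le c\ \text{ for all }1\le k\le m,\ 0\le i\le n\}.$$

This event is determined by $\zeta$. We bound the probability of its complement with the martingale of Serfling [16].

**Lemma 3.1.** *For every $\lambda>0$,*

$$1-\mathbb P(G(u,c))\le\sum_{k=1}^m\Big(E_{L(x^k)}\big(e^{\lambda(\ell_u-c)}\big)\Big)^K.$$

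*Proof.* Fix $k$, and put $A_i=E_{\mu_{k,i}}(\ell_u)$. Then $A_i$ is the conditional expectation of $\ell_u$ at the last entry of the shuffled urn, given the first $i$ draws. So $(A_i)_{i=0}^n$ is a martingale, and Doob's inequality gives

$$\mathbb P\Big(\max_{0\le i\le n}A_i>c\Big)\le\mathbb E\big(e^{\lambda K(A_n-c)}\big).$$

The right-hand side is the average, over all $K$-element sets of positions in the urn, of the product of $e^{\lambda(\ell_u-c)}$ over those positions. By Maclaurin's inequality, it is at most $(E_{L(x^k)}(e^{\lambda(\ell_u-c)}))^K$. Summing over $k$ completes the proof. □

The next lemma is where Peng's notion of independence enters the lower bounds.

**Lemma 3.2.** *Let $T$ be an estimator.*

*(i) For all $u\in U$ and $c\in\mathbb R$,*

$$\mathbb E\big((T(\zeta)-c)_+^2\,I_{G(u,c)}\big)\le\sigma(T)^2.$$

*(ii) Let $c_0\in\mathbb R$ and $\eta>0$. Suppose that for every integer $j\ge1$ there is $u_j\in U$ with $\mathbb P(G(u_j,c_0+j\eta))\ge1-e^{-j^2}$. Then, for every integer $J\ge1$,*

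$$\mathbb E(T(\zeta))\le c_0+(J+1)\eta+\big(1+2e^{-J^2/2}\big)\sigma(T).$$

*Proof.* (i) We may assume that $G(u,c)$ has positive probability. Then

$$\mathcal P_{u,c}:=\{P:E_P(\ell_u)\le c\} \tag{3.1}$$

is nonempty, convex and weakly compact, and $v(\mathcal P_{u,c})\le c$. Fix $P_0\in\mathcal P_{u,c}$.

Consider a history of $\zeta$ of length $(k-1)n+i$, with $0\le i<n$, that has positive probability. Given this history, the next entry of $\zeta$ has distribution $\mu_{k,i}$. Define the kernel at this history to be $\mu_{k,i}$ if $\mu_{k,i}\in\mathcal P_{u,c}$. In every other case, including histories of probability zero, define it to be $P_0$. These kernels are constant outside finite sets, so they are Borel and define some $Q\in\mathcal Q(\mathcal P_{u,c})$.

Let $y$ be a possible value of $\zeta$ for which $G(u,c)$ occurs. Along $y$, every kernel equals the corresponding conditional distribution of $\zeta$. Thus $Q(\{y\})=\mathbb P(\zeta=y)$. Summing over these $y$, we obtain

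$$\mathbb E\big((T(\zeta)-c)_+^2I_{G(u,c)}\big)\le E_Q\big((T-v(\mathcal P_{u,c}))_+^2\big)\le\sigma(T)^2.$$

(ii) Let $Z$ be the smallest $j\ge J$ for which $G(u_j,c_0+j\eta)$ occurs. Then $\mathbb P(Z>j)\le e^{-j^2}$ for $j\ge J$. So $Z$ is finite almost surely, and $\mathbb E(Z)\le J+1$. By (i) and the Cauchy–Schwarz inequality,

$$\begin{aligned}
\mathbb E\big(T(\zeta)-c_0-Z\eta\big)&\le\sum_{j\ge J}\mathbb E\big((T(\zeta)-c_0-j\eta)_+I_{\{Z=j\}}\big)\\
&\le\sigma(T)\sum_{j\ge J}\sqrt{\mathbb P(Z=j)}\\
&\le\sigma(T)\Big(1+\sum_{j\ge J}e^{-j^2/2}\Big).
\end{aligned}$$

Consecutive terms of the last series have ratio at most $e^{-3/2}<1/2$, so its sum is at most $2e^{-J^2/2}$. □

**Remark 3.3.** The set (3.1) can be written as $\{P:|E_P(\Psi)|\le\gamma\}$, with $\Psi=\ell_u-\min_\Xi\ell_u$ and $\gamma=c-\min_\Xi\ell_u$. It is therefore a moment ambiguity set of the form considered in [3, Section 5], with one constraint. All lower bounds below use only these sets and singletons.

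### 3.2 Comparison with an arbitrary estimator

Grouping is intended for data whose distribution changes from one period to the next. The following theorem compares (1.2) with every other estimator on such data. It does not require convexity.

**Theorem 3.4.** *Let $\ell$ have unit oscillation, and let $N=mn$.*

*(i) $\sigma(T_{m,n})^2\le(1+\ln m)/(2n)$.*

*(ii) Let $P_1,\dots,P_m$ be distributions on $\Xi$, and let $Q=P_1^n\otimes\cdots\otimes P_m^n$. Then every estimator $T$ satisfies*

$$E_Q(T)\le E_Q(T_{m,n})+\Big(1+\frac1N\Big)\sigma(T)+6\Big(\frac{\ln(2N)}n\Big)^{1/3}. \tag{3.2}$$

*Proof.* (i) Fix $\mathcal P$, a solution $u$ of (1.1), and $Q'\in\mathcal Q(\mathcal P)$. Apply Proposition 2.3 to $\ell_u$ under each kernel of $Q'$. Markov's inequality and a union bound over the groups give

$$Q'(T_{m,n}>v(\mathcal P)+h)\le me^{-2nh^2},\qquad h>0.$$

Therefore

$$E_{Q'}\big((T_{m,n}-v(\mathcal P))_+^2\big)\le\int_0^\infty\min(1,me^{-2nz})\,dz=\frac{1+\ln m}{2n}.$$

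(ii) Fix integers $K,J\ge1$ and urns $x=(x^1,\dots,x^m)$. Let $u$ solve the discrete problem with these $m$ groups of size $n+K$. Then $E_{L(x^k)}(\ell_u)\le T_{m,n+K}(x)$ for every $k$. By Lemma 3.1 and Proposition 2.3,

$$1-\mathbb P\big(G(u,T_{m,n+K}(x)+h)\big)\le me^{-2Kh^2}.$$

For $h=(\sqrt{\ln m}+j)/\sqrt{2K}$, the right-hand side is at most $e^{-j^2}$. Hence Lemma 3.2(ii) applies with

$$c_0=T_{m,n+K}(x)+\sqrt{\frac{\ln m}{2K}},\qquad\eta=\frac1{\sqrt{2K}}.$$

Deleting the last $K$ entries of an urn changes the average of any $\ell_{u'}$ by at most $K/n$. So $T_{m,n+K}(x)\le T_{m,n}(x')+K/n$, where $x'$ consists of the first $n$ entries of each urn.

Now fill urn $k$ with independent samples from $P_k$, independently for different $k$. Both $x'$ and $\zeta$ then have distribution $Q$. Integrating over $x$ gives

$$E_Q(T)\le E_Q(T_{m,n})+\frac Kn+\frac{\sqrt{\ln m}+J+1}{\sqrt{2K}}+\big(1+2e^{-J^2/2}\big)\sigma(T).$$

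Put $\Lambda=\ln(2N)$, $J=\lceil\sqrt{2\Lambda}\rceil$ and $K=\lceil n^{2/3}\Lambda^{1/3}\rceil$. Then $2e^{-J^2/2}\le1/N$. Since $\Lambda\ge\ln2$, we also have

$$\frac Kn\le2.2\Big(\frac\Lambda n\Big)^{1/3},\qquad\frac{\sqrt{\ln m}+J+1}{\sqrt{2K}}\le\frac{5\sqrt\Lambda}{\sqrt{2K}}\le3.6\Big(\frac\Lambda n\Big)^{1/3}.$$

This proves (3.2). □

**Remark 3.5.** For a rich class of decisions, $E_Q(T_{m,n})$ may lie far below the DRO value of the convex hull of $P_1,\dots,P_m$. If $\ln m=o(n)$, then the overshoot of $T_{m,n}$ and the remainder in (3.2) both tend to zero as $n\to\infty$, uniformly over all dimensions and all losses of unit oscillation. An estimator that closes part of the gap must then overshoot by asymptotically the same amount on some ambiguity set. Adding a constant to (1.2) achieves the same tradeoff.

## 4 Minimax error of convex problems

For convex problems we can replace the additive remainder in (3.2) by one on the scale of the problem itself. No bound on the oscillation is needed for the results of this section.

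### 4.1 Error of the sample average approximation

The following lemma is a version of the Le Cam–Birgé test between convex sets of distributions. See [2] for such tests under adaptive sampling. What we need in addition is that the test function can be chosen among the losses $\ell_u$.

**Lemma 4.1.** *Let the problem be convex, let $r>0$, and let $c>v(\mathcal P)+\omega(r)$. Then there exist $u\in U$ and $\lambda>0$ such that*

$$E_P\big(e^{\lambda(\ell_u-c)}\big)\le e^{-r^2}\quad\text{for all }P\in\mathcal P.$$

*Proof.* Let $\mathcal P'$ be the set of all $P'$ such that $\mathrm{KL}(P'\|P)\le r^2$ for some $P\in\mathcal P$. It is convex because relative entropy is jointly convex. By Lemma 2.4(ii),

$$\sup_{P'\in\mathcal P'}H(P')\le v(\mathcal P)+\omega(r)<c.$$

Since $U$ is compact, Proposition 2.1 gives $u\in U$ with $\sup_{P'\in\mathcal P'}E_{P'}(\ell_u)<c$.

Put $F(\tau,P)=\tau r^2+\tau\ln E_P(e^{\ell_u/\tau})$. By Proposition 2.2, $\sup_{P\in\mathcal P}\inf_{\tau>0}F(\tau,P)<c$. The function $F$ is continuous and convex in $\tau$, being a linear function plus the perspective of a convex function. It is continuous and concave in $P$. Since $\mathcal P$ is compact, Proposition 2.1 gives $\tau>0$ with $F(\tau,P)<c$ for all $P\in\mathcal P$. Take $\lambda=1/\tau$. □

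**Proposition 4.2.** *For a convex problem, $\beta(T_{1,N})=b_N$ and $\sigma(T_{1,N})\le\frac32\omega_N$.*

*Proof.* Inserting a solution of (1.1) into (1.2) shows that $\hat E_{\mathcal P}(T_{1,N})\le v(\mathcal P)$. If $P$ attains the maximum in (2.2), then

$$\hat E_{\mathcal P}(T_{1,N})\ge E_{P^N}(T_{1,N})\ge v(\mathcal P)-b_N.$$

Thus $\beta(T_{1,N})\le b_N$, and singletons give equality.

Let $Q\in\mathcal Q(\mathcal P)$, let $j\ge1$ be an integer, and let $c>v(\mathcal P)+j\omega_N$. By Lemma 2.4(i), Lemma 4.1 applies with $r=j/\sqrt N$. Successive conditioning and Markov's inequality give

$$Q(T_{1,N}>c)\le E_Q\Big(\exp\Big(\lambda\sum_{i=1}^N(\ell_u(\xi^i)-c)\Big)\Big)\le e^{-j^2}.$$

Letting $c$ decrease, we obtain $Q(T_{1,N}>v(\mathcal P)+j\omega_N)\le e^{-j^2}$. This also holds for $j=0$. Hence

$$E_Q\big((T_{1,N}-v(\mathcal P))_+^2\big)\le\omega_N^2\sum_{j\ge0}(2j+1)e^{-j^2}\le\tfrac94\,\omega_N^2.\qquad\square$$

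### 4.2 Lower bounds for arbitrary estimators

We first compare an arbitrary estimator with SAA on a larger sample.

**Proposition 4.3.** *Let the problem be convex. For every estimator $T$ based on $N$ samples and all integers $K,J\ge1$,*

$$\beta(T)+\big(1+2e^{-J^2/2}\big)\sigma(T)\ge b_{N+K}-(J+1)\omega_K.$$

*Proof.* We use Subsection 3.1 with $m=1$, $n=N$ and one urn $x\in\Xi^{N+K}$. Fix $\eta>\omega_K$. For each integer $j\ge1$, apply Lemma 4.1 with

$$\mathcal P=\{L(x)\},\qquad r=j/\sqrt K,\qquad c=H(L(x))+j\eta.$$

This is allowed because $\omega(r)\le j\omega_K<j\eta$. By Lemma 3.1, the resulting decision $u_j$ satisfies $\mathbb P(G(u_j,c))\ge1-e^{-j^2}$. Lemma 3.2(ii) now gives

$$\mathbb E(T(\zeta))\le H(L(x))+(J+1)\eta+\big(1+2e^{-J^2/2}\big)\sigma(T).$$

Both sides are Borel functions of $x$ that do not involve the $u_j$, so no measurable selection is needed. Integrate with respect to $P^{N+K}$, where $P$ is arbitrary. Then $\zeta$ has distribution $P^N$, and

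$$H(P)-\beta(T)\le E_{P^N}(T)\le E_{P^{N+K}}(T_{1,N+K})+(J+1)\eta+\big(1+2e^{-J^2/2}\big)\sigma(T).$$

Rearrange, take the supremum over $P$, and let $\eta$ decrease to $\omega_K$. □

It remains to compare $b_{N+K}$ with $b_N$. At a fixed distribution, the bias can drop abruptly when a few samples are added. The next lemma shows that the worst-case bias cannot. We add light atoms to the distribution, so that the extra samples are used up by repetitions.

**Lemma 4.4.** *For every integer $K$ with $1\le K\le N/32$,*

$$b_{N+K}\ge\Big(1-\sqrt{\frac{8K}N}-\frac2K\Big)b_N.$$

*Proof.* Fix $P$, and put

$$b=H(P)-E_{P^N}(T_{1,N})\ge0,\qquad M=N+K,\qquad\alpha=\sqrt{8K/N}\le\tfrac12.$$

If $z_1,\dots,z_D$ are independent with distribution $P$ and $w$ is a fixed probability vector, then

$$\mathbb E\Big(H\Big(\sum_{i=1}^Dw_i\delta_{z_i}\Big)\Big)\le H(P)-b\,I_{\{D\le N\}}. \tag{4.1}$$

For $D>N$, this follows by inserting an optimal decision for $P$. For $D\le N$, pad $w$ with zeros to length $N$. All cyclic shifts of $w$ give the same expectation, and their average is the uniform vector. Concavity of $H$ then bounds the left-hand side by $E_{P^N}(T_{1,N})$.

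Let $y_1,\dots,y_N,z_1,\dots,z_M$ be independent with distribution $P$, and let

$$P_y=(1-\alpha)P+\alpha L(y).$$

By concavity,

$$\mathbb E(H(P_y))\ge H(P)-\alpha b. \tag{4.2}$$

Independently, draw i.i.d. labels $\theta_1,\dots,\theta_M$. Each equals $0$ with probability $1-\alpha$ and equals any given $j\in\{1,\dots,N\}$ with probability $\alpha/N$. Set $x_i=z_i$ if $\theta_i=0$, and $x_i=y_{\theta_i}$ otherwise. Given $y$, the sequence $x$ has distribution $P_y^M$. Therefore

$$b_M\ge\mathbb E(H(P_y))-\mathbb E(H(L(x))). \tag{4.3}$$

Let $W$ be the number of nonzero labels that occur at least twice. A label does so if it occurs exactly twice among the first $N+1$ draws. Hence

$$\mathbb E(W)\ge N\binom{N+1}2\Big(\frac\alpha N\Big)^2\Big(1-\frac\alpha N\Big)^{N-1}\ge\frac{N\alpha^2(1-\alpha)}2\ge2K.$$

Multinomial counts are negatively associated [13], so increasing functions of distinct counts have nonpositive covariance. Thus $\mathrm{Var}(W)\le\mathbb E(W)$, and Chebyshev's inequality gives $\mathbb P(W<K)\le4/\mathbb E(W)\le2/K$.

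Given the labels, $L(x)$ is a fixed convex combination of point masses at no more than $M-W$ independent samples from $P$. By (4.1),

$$\mathbb E(H(L(x)))\le H(P)-b\,\mathbb P(W\ge K)\le H(P)-(1-2/K)b.$$

Together with (4.2) and (4.3), this gives $b_M\ge(1-\alpha-2/K)b$ for every $P$. Letting $b$ approach $b_N$ completes the proof. □

We can now prove the main result.

**Theorem 4.5.** *Let the problem be convex.*

*(i) For every estimator $T$ and every $\epsilon\in(0,1)$,*

$$\beta(T)+\sigma(T)\ge(1-\epsilon)b_N-\frac{100\sqrt{\ln(4/\epsilon)}}\epsilon\,\omega_N, \tag{4.4}$$

*whereas $\beta(T_{1,N})+\sigma(T_{1,N})\le b_N+\frac32\omega_N$.*

*(ii) There is an absolute constant $C$, independent of $N$, $U$, $\Xi$, $\ell$ and the dimensions, such that*

$$\beta(T_{1,N})+\sigma(T_{1,N})\le CR_N\qquad\text{and}\qquad C^{-1}a_N\le R_N\le Ca_N.$$

*(iii) Along any sequence of convex problems and sample sizes with $b_N>0$ and $\omega_N/b_N\to0$,*

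$$\frac{R_N}{b_N}\to1\qquad\text{and}\qquad\frac{\beta(T_{1,N})+\sigma(T_{1,N})}{R_N}\to1.$$

*Proof.* (i) The upper bound is Proposition 4.2. For the lower bound, let $K=\lfloor\epsilon^2N/32\rfloor$. If $K=0$, then Lemma 2.4(i) gives $b_N\le3\sqrt N\omega_N\le17\omega_N/\epsilon$, so the right-hand side of (4.4) is nonpositive.

Suppose that $K\ge1$. Then $\epsilon^2N/64\le K\le\epsilon^2N/32$, and Lemma 2.4(i) gives

$$\sqrt{\frac{8K}N}\le\frac\epsilon2,\qquad\omega_K\le\frac{16\omega_N}\epsilon,\qquad\frac{2b_N}K\le6\sqrt{\frac NK}\,\omega_N\le\frac{48\omega_N}\epsilon.$$

Take $J=\lceil\sqrt{2\ln(4/\epsilon)}\rceil$, so that $2e^{-J^2/2}\le\epsilon/2$. Proposition 4.3 and Lemma 4.4 yield

$$\Big(1+\frac\epsilon2\Big)\big(\beta(T)+\sigma(T)\big)\ge\Big(1-\frac\epsilon2\Big)b_N-\frac{16J+64}\epsilon\,\omega_N.$$

Since $(1-\epsilon/2)/(1+\epsilon/2)\ge1-\epsilon$ and $16J+64\le100\sqrt{\ln(4/\epsilon)}$, (4.4) follows.

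(ii) Taking $\epsilon=1/2$ in (4.4) gives $b_N\le2R_N+600\omega_N$. By Lemma 2.4(iii), $\omega_N\le32R_N$. Hence $b_N+3\omega_N\le CR_N$ with $C=2\times10^4$. By Proposition 4.2 and (2.1), both $\beta(T_{1,N})+\sigma(T_{1,N})$ and $a_N$ are at most $b_N+3\omega_N$. Conversely, $b_N\le a_N$ and $\omega_N\le16a_N$, so $R_N\le25a_N$.

(iii) Divide both bounds in (i) by $b_N$, pass to the limit, and then let $\epsilon\to0$. □

**Remark 4.6.** The theorem applies in particular to (1.2) with any number of groups, to other partitions of the sample, and to jackknife corrections. In the regime (iii), it also determines the tradeoff between the two criteria. For $0\le h\le b_N/2$, the estimator $T_{1,N}+h$ has bias at most $b_N-h$ and overshoot at most $h+\frac32\omega_N$. By (4.4), no data-dependent correction does better to first order.

Convexity cannot be dropped. For $U=\Xi=\{-1,1\}$ and $\ell(u;\xi)=u\xi$, the set of all distributions has value 1, while $T_{1,N}\le0$. Thus $\beta(T_{1,N})\ge1$, although $b_N$ and $\omega_N$ tend to zero.

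**Remark 4.7.** The theorem also limits guarantees stated through the capacity $\mathcal V_{\mathcal P}(A)=\hat E_{\mathcal P}(I_A)$. Let the problem be convex with unit oscillation, and let $\rho,\delta\ge0$. Suppose that, for every $\mathcal P$,

$$\mathcal V_{\mathcal P}(T>v(\mathcal P)+\rho)\le\delta,\qquad\mathcal V_{\mathcal P}(T\ge v(\mathcal P)-\rho)\ge1-\delta.$$

The interval $[\min H,\max H]$ has length at most 1 and contains every $v(\mathcal P)$. Projecting $T$ onto it preserves both conditions. The projected estimator has bias at most $\rho+\delta$ and overshoot at most $\rho+\sqrt\delta$. Therefore $2\rho+\delta+\sqrt\delta\ge R_N$.

## 5 Quantification of the difference between the two sampling models

One motivation for the approach of [3] is that the i.i.d. condition under sublinear expectation is weaker than the classical one. Theorem 4.5 lets us determine how much accuracy this weaker condition can cost.

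**Theorem 5.1.** *(i) Every convex problem satisfies $R_N^0\le R_N\le96\sqrt N\,R_N^0$.*

*(ii) For each $N\ge2$ there is a convex problem with $s=t=N^2$, unit oscillation, and a loss that is Lipschitz continuous in $u$, such that*

$$R_N^0\le N^{-1/2}\qquad\text{and}\qquad\lim_{N\to\infty}R_N=\frac1e.$$

*Proof.* (i) By (2.2), the constant estimator $\min H$ has overshoot zero and bias at most $\max H-\min H$. Lemma 2.4(i) and (iii) then give $R_N\le3\sqrt N\omega_N\le96\sqrt NR_N^0$.

(ii) Let $s=N^2$, let $U=[0,1]^s$, and let $\Xi$ be the standard basis of $\mathbb R^s$. Define

$$\ell(u;\xi)=u^\top\xi+\sum_{i=1}^s\psi(u_i),\qquad\psi(z)=\frac1N-z+\frac{N-1}N\,z^{N/(N-1)}.$$

This loss has all the stated properties. For $p\in[0,1]$, the function $pz+\psi(z)$ is minimized at $z=(1-p)^{N-1}$. Hence, for $P=(p_1,\dots,p_s)$,

$$H(P)=\sum_{i=1}^sg(p_i),\qquad g(p)=\frac{1-(1-p)^N}N.$$

Let $D$ be the number of distinct values among the $N$ samples. Then $E_{P^N}(D/N)=H(P)$, and in particular $H\le1$. Changing one sample changes $D/N$ by at most $1/N$, so the Efron–Stein inequality bounds its variance by $1/(2N)$. Thus $R_N^0\le N^{-1/2}$.

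Next we compute $b_N$. Put $q_N=(1-1/N)^N$. The function $g$ is increasing and concave with $g(0)=0$, so $g(1/N)\le g(k/N)\le kg(1/N)$ for $1\le k\le N$. Summing over the observed values gives

$$(1-q_N)\frac DN\le T_{1,N}\le1-q_N.$$

The first inequality implies $H(P)-E_{P^N}(T_{1,N})\le q_NH(P)\le q_N$ for every $P$. For the uniform distribution,

$$H(P)\ge1-\frac{N-1}{2s}\ge1-\frac1{2N},$$

so the second inequality implies $b_N\ge q_N-1/(2N)$. Therefore $b_N\to1/e$. Since $\omega_N\le N^{-1/2}$, Theorem 4.5(iii) gives $R_N\to1/e$. □

Theorem 4.5 also gives exact constants when the error tends to zero.

**Example 5.2.** Let $U=[0,1]^s$, let $\Xi$ be the standard basis of $\mathbb R^s$, and consider the linear loss

$$\ell(u;\xi)=u^\top\xi-\frac1s\sum_{i=1}^su_i.$$

It has unit oscillation, and $H(P)=-\frac12\sum_i|p_i-1/s|$. If $\hat p_i$ denotes the empirical frequency, the triangle inequality gives

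$$H(P)-E_{P^N}(T_{1,N})\le\frac12\sum_{i=1}^sE_{P^N}|\hat p_i-p_i|,$$

with equality for the uniform distribution.

By [7], the Wasserstein distance between a sum of i.i.d. copies of a centered variable $X$ and the normal distribution with the same variance is at most $\mathbb E|X|^3/\mathbb E(X^2)$. So $E_{P^N}|\hat p_i-p_i|$ differs from $\sqrt{2p_i(1-p_i)/(\pi N)}$ by at most $1/N$. Moreover, $\sum_i\sqrt{p_i(1-p_i)}\le\sqrt{s-1}$, again with equality for the uniform distribution. Hence

$$\Big|b_N-\sqrt{\frac{s-1}{2\pi N}}\Big|\le\frac s{2N}.$$

If $s\to\infty$ and $s/N\to0$, then Theorem 4.5(iii) yields

$$R_N=(1+o(1))\sqrt{\frac s{2\pi N}}.$$

In contrast, with a Poisson number of classical samples of mean $N$, the root mean square error $O(\sqrt{s/(N\ln N)})$ is attainable when $\ln N$ and $\ln s$ have the same order [11, Theorem 2].

## 6 Conclusion

We have determined, up to an absolute constant, the minimax error for the optimal value of every convex problem satisfying Assumption 1.1 when the samples are i.i.d. under sublinear expectation. It is attained by the discrete problem of [3] with one group, and the constant is asymptotically 1 when $b_N$ dominates $\omega_N$. Bias corrections that gain a factor of order $\sqrt N$ under classical sampling therefore gain at most a constant factor here.

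For nonconvex losses of unit oscillation, Theorem 3.4 limits every improvement of the grouped estimator on independent data from $m$ regimes. We have not determined the minimax error of nonconvex problems, and we do not know whether the exponent $1/3$ in (3.2) is optimal.

## References

1 Ahmadi-Javid A. Entropic value-at-risk: A new coherent risk measure. J Optim Theory Appl, 2012, 155: 1105–1123

2 Brandão F G S L, Harrow A W, Lee J R, et al. Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. IEEE Trans Inform Theory, 2020, 66: 5037–5054

3 Cui X, Chen X. Solving a class of distributionally robust optimization problems with sublinear expectation. Sci China Math, 2026, 69

4 Donoho D L, Liu R C. Geometrizing rates of convergence, II. Ann Statist, 1991, 19: 633–667

5 Fang X, Peng S, Shao Q, et al. Limit theorems with rate of convergence under sublinear expectations. Bernoulli, 2019, 25: 2564–2596

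6 Garg S, Pabbaraju C, Shiragur K, et al. Testing with non-identically distributed samples. arXiv:2311.11194, 2023

7 Goldstein L. Bounds on the constant in the mean central limit theorem. Ann Probab, 2010, 38: 1672–1689

8 Hoeffding W. Probability inequalities for sums of bounded random variables. J Amer Statist Assoc, 1963, 58: 13–30

9 Jiang L, Pananjady A. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026

10 Jiao J, Han Y, Fischer-Hwang I, et al. Estimating the fundamental limits is easier than achieving the fundamental limits. arXiv:1707.01203, 2017

11 Jiao J, Han Y, Weissman T. Minimax estimation of the $L_1$ distance. IEEE Trans Inform Theory, 2018, 64: 6672–6706

12 Jin H, Peng S. Optimal unbiased estimation for maximal distribution. arXiv:1611.07994, 2016

13 Joag-Dev K, Proschan F. Negative association of random variables with applications. Ann Statist, 1983, 11: 286–295

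14 Mak W K, Morton D P, Wood R K. Monte Carlo bounding techniques for determining solution quality in stochastic programs. Oper Res Lett, 1999, 24: 47–56

15 Peng S. Nonlinear Expectations and Stochastic Calculus under Uncertainty. Berlin: Springer, 2019

16 Serfling R J. Probability inequalities for the sum in sampling without replacement. Ann Statist, 1974, 2: 39–48

17 Shalev-Shwartz S, Shamir O, Srebro N, et al. Learnability, stability and uniform convergence. J Mach Learn Res, 2010, 11: 2635–2670

18 Sion M. On general minimax theorems. Pacific J Math, 1958, 8: 171–176

19 Song Y. Stein's method for law of large numbers under sublinear expectations. Probab Uncertain Quant Risk, 2021, 6: 199–212

20 Valiant G, Valiant P. The power of linear estimators. In: Proceedings of the 52nd IEEE Symposium on Foundations of Computer Science, 2011, 403–412

21 Yang H, Yuan M. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026
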